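\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Dynamic Pricing in Competitive Markets without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellers of substitute goods with perishable supply repeatedly post prices, and each observes only her own demand. For iso-elastic markets, Nakhe~\cite{Nakhe} proved a regret bound of $O(T^{1/4}/\sqrt{\alpha})$ against a $(1-\alpha)$ fraction of the revenue of a fixed price. We give a deterministic pricing rule which, when all sellers use it, has regret $O(\log^2\min\{T,E\})$ against the \emph{full} revenue of the best fixed price. This holds in every gross substitutes market whose own-price elasticities are at most $E$ and bounded away from one. The bound does not depend on the number of sellers, and it needs no concavity, smoothness or contraction. For finite $E$ the regret is bounded for all time, and its dependence on $E$ is exponentially smaller than that of tatonnement. With no upper bound on elasticity the regret is $O(\log^2 T)$, and a seller only has to observe whether she sold out. For changing supplies we obtain a dynamic regret bound with no explicit dependence on $T$. Finally, we show that against the best price of every single round the optimal long-run regret is $\Theta(E)$.
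\end{abstract}

\section{Introduction}

A seller who adjusts her price in response to her sales has to learn two things at once. She does not know the demand curve, and the curve shifts whenever a competitor changes his price. If the competitors are also learning, then the experiments of each seller disturb the observations of all the others. We ask how much revenue has to be lost in this process.

Nakhe~\cite{Nakhe} posed this question for sellers of substitute goods whose supply is replenished in every round, and treated it as a problem of learning in games. The log-revenue of a seller has a kink at the price where demand equals supply. His main theorem smooths this kink and applies the optimistic algorithms of Syrgkanis et al.~\cite{Syrgkanis}, which gives regret $O(T^{1/4}/\sqrt{\alpha})$ over $T$ rounds. The smoothing costs an $\alpha$ fraction of the revenue. The theorem also requires all own-price and cross-price elasticities to have one known absolute value $E$, and its bound grows polynomially with $E$ and with the number of sellers. Variable elasticities were left as an open question. For CES markets, where they do vary, the bound in~\cite{Nakhe} is $O(\sqrt T)$.

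We make use of the kink instead of removing it. Because of the kink, a fixed price loses revenue in proportion to its distance from the current best price. So if the competitors make the best price fluctuate, every fixed price does badly, and it is enough to follow the fluctuations to within a small \emph{relative} error. The substitutes property makes this cheap. While all sellers move their prices in one direction, all best prices move in that direction too, so no seller has to undo a step because of what the others did.

\medskip\noindent
\textbf{Contribution:} We prove three results. In this summary we treat as constants the range of prices, the range of optimal revenues, and the margin by which elasticities exceed one. The theorems state the dependence on them.
\begin{enumerate}[1)]
\item Our main result (Theorem~\ref{thm:main}) is a regret bound of $O(\log^2\min\{T,E\})$ for every seller and every $T$, where $E\le\infty$ is an upper bound on own-price elasticity. It concerns actual revenue, has no approximation factor, and is independent of the number of sellers. Elasticities may vary with prices, and cross-price elasticities need not be bounded. This answers the open question above and covers the CES markets of~\cite{Nakhe}.
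\item When supplies change and $E$ is fixed, the regret against any price sequence of path length $P$ is $O(1+P+W_i)$, where $W_i$ is the variation of the seller's own supply (Theorem~\ref{thm:dynamic}). This removes both the factor $T^{1/4}$ and the approximation from the dynamic bound of~\cite{Nakhe}.
\item Against the best price of every round, tatonnement from the lowest prices has regret $O(E)$ (Theorem~\ref{thm:warmup}). Over long horizons no strategy does better in the worst case, even if it is randomized and centralized (Theorem~\ref{thm:lower}). The two benchmarks are therefore exponentially far apart.
\end{enumerate}
As in~\cite{Nakhe}, demand is observed without noise, and the fast rates apply when all sellers follow the prescribed rule.

\subsection*{Related Work}

For concave games with $n$ players and $\Lambda$-Lipschitz gradients, Farina et al.~\cite{Farina} improved the $T^{1/4}$ rate of~\cite{Syrgkanis} to $O(n\Lambda\log T)$. Inserting their algorithm into the smoothing of~\cite{Nakhe} gives approximate regret $O(nE^2\alpha^{-1}\log T)$ in iso-elastic markets. Once the lost $\alpha T$ is counted, this is still of order $\sqrt{T\log T}$. Recent work obtains constant regret in finite games in which each player observes her whole payoff vector~\cite{Liu,Abbadi,Soleymani,Ha}. Our sellers have a continuum of prices, revenues that are neither concave nor smooth, and one observation per round. On the other hand, we use the substitutes property, which those results do not need, and unlike~\cite{Farina} we give no guarantee against arbitrary opponents.

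In the market literature, the closest results concern tatonnement. Cole and Fleischer~\cite{Cole} proved fast convergence in gross substitutes markets under bounds on elasticity and on the wealth effect. Cheung, Hoefer and Nakhe~\cite{Cheung} showed that tatonnement traces a moving equilibrium of a CES market. Since the convergence is linear, regret bounded in $T$ is implicit in these works for their markets. However, prices change by a factor $1+O(1/E)$ per round, so a seller who starts a constant factor away from her best price can lose $\Omega(E)$. We reduce this to $O(\log^2E)$, and we do not need the market to have a unique or stable equilibrium. Bracale et al.~\cite{Bracale1,Bracale2} study price competition with noisy demand under structural assumptions, and obtain regret polynomial in $T$. For a monopolist who faces one unknown valuation and sees only whether a sale occurred, Kleinberg and Leighton~\cite{Kleinberg} showed that the optimal regret is $\Theta(\log\log T)$.

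Several of our ingredients are classical. Monotone adjustment from an extreme strategy profile is due to Topkis~\cite{Topkis} and Vives~\cite{Vives}. Our price grid is a form of doubling search~\cite{Bentley}. Restarts that exploit a sharp optimum are standard in optimization~\cite{Roulet}, and learning with prices that only fall has been studied for a single seller~\cite{Jia}. Our lower bound hides information behind the first wrong coordinate, as in query lower bounds for Tarski fixed points~\cite{Branzei}.

\section{Static Market Model}
\label{sec:model}

There are $n$ sellers. We measure prices on a logarithmic scale throughout: seller $i$ chooses a \emph{price} $q_i\in[\ell_i,h_i]$, where $h_i-\ell_i\le D$, and charges $e^{q_i}$ per unit. She has a supply $w_i>0$ in each round. At the price vector $\vec q$ her demand is $x_i(\vec q)>0$ and her revenue is
\[
r_i(\vec q)=e^{q_i}\min\{x_i(\vec q),w_i\}.
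\]
She \emph{sells out} if $x_i(\vec q)\ge w_i$. She observes her own demand and nothing about the other sellers. Following~\cite{Nakhe}, we assume that her optimal revenue against any $\vec q_{-i}$ lies in $[r,R]$, with $r>0$.

\begin{defn}[$(\mu,E)$-market]
\label{def:market}
Let $0\le\mu\le1$ and $1+\mu\le E\le\infty$. A market with continuous demands is a $(\mu,E)$-market if the following hold for every $i$.
\begin{enumerate}[a)]
\item (Gross substitutes) $x_i$ is nondecreasing in $q_j$ for all $j\ne i$.
\item (Own-price elasticity) For all $\vec q_{-i}$ and all $v<v'$,
\[
1+\mu~\le~\frac{\ln x_i(v,\vec q_{-i})-\ln x_i(v',\vec q_{-i})}{v'-v}~\le~E .
\]
\end{enumerate}
\end{defn}

The iso-elastic markets of~\cite{Nakhe} satisfy this with $\mu=\min\{1,E-1\}$. His CES markets, whose elasticities are assumed to lie in $[E_{\min},E_{\max}]$ with $E_{\min}>1$, satisfy it with $\mu=\min\{1,E_{\min}-1\}$ and $E=E_{\max}$.

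Let $\vec q^t$ be the prices posted in round $t$. The regret of seller $i$ against prices $u^1,\dots,u^T\in[\ell_i,h_i]$ is
\[
\sum_{t=1}^T \bigl(r_i(u^t,\vec q^t_{-i})-r_i(\vec q^t)\bigr).
\]
We write $\Reg_i(T)$ for its maximum over constant sequences. Its maximum over all sequences is the \emph{best-response regret} $\Reg_i^*(T)$.

\medskip\noindent
\textbf{Revenue Curve:} Fix $i$ and $\vec q_{-i}$, and put
\[
z(v)=\ln\frac{x_i(v,\vec q_{-i})}{w_i},\qquad f(v)=\frac{r_i(v,\vec q_{-i})}{R}\in(0,1].
\]
The function $z$ is continuous and strictly decreasing. The \emph{best price} $b=b_i(\vec q)$ is its zero. If there is no zero, we set $b=h_i$ when $z$ is positive and $b=\ell_i$ when $z$ is negative. Thus $z(v)>0$ for $v<b$, and $z(v)<0$ for $v>b$.

\begin{proposition}
\label{prop:shape}
In a $(\mu,E)$-market:
\begin{enumerate}[(a)]
\item $b$ is nondecreasing in $\vec q_{-i}$.
\item If $v\le b$, then $f(v)=e^{v-b}f(b)$. If $v$ lies between $u$ and $b$, then $f(u)\le e^{-\mu|u-v|}f(v)$. In particular, $b$ maximizes $f$.
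\item $f(u)-f(v)\le u-v$ whenever $u\ge v$. If $E<\infty$, then $f$ is $E$-Lipschitz.
\end{enumerate}
\end{proposition}

\noindent
\textbf{Notation:} Vectors are set in bold, and inequalities, minima and maxima of vectors are coordinatewise. ``Between'' includes the endpoints, and $a^+=\max\{a,0\}$. We write $f^t$ and $b^t$ for the revenue curve and best price in round $t$, and drop the index $i$ once a seller is fixed. Proofs omitted from the text are in the Appendix.

\section{Monotone Tatonnement}
\label{sec:warmup}

We begin with the bound that classical ideas give. For $E<\infty$, let $F_i(\vec q)$ be the projection of
\[
q_i+\frac1E\ln\frac{x_i(\vec q)}{w_i}
\]
onto $[\ell_i,h_i]$. Seller $i$ can compute it once $\vec q$ has been posted.

\begin{lemma}
\label{lem:step}
$F_i$ is nondecreasing in every coordinate. Moreover, with $v=q_i$, the point $F=F_i(\vec q)$ lies between $v$ and $b$, and
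\[
|b-v|\le E|F-v|,\qquad f(b)-f(v)\le\ln\frac{f(b)}{f(v)}\le E|F-v| .
\]
\end{lemma}

\begin{theorem}
\label{thm:warmup}
In a $(0,E)$-market with $E<\infty$, let every seller start at $q_i^1=\ell_i$ and set $q_i^{t+1}=F_i(\vec q^t)$. Then $\Reg_i^*(T)\le RED$ for all $i$ and $T$. If all own-price elasticities equal $E$, then $\Reg_i^*(T)\le R$.
\end{theorem}

\begin{proof}
We have $\vec q^2\ge\vec q^1$, so monotonicity gives $\vec q^{t+1}\ge\vec q^t$ for all $t$. By Lemma~\ref{lem:step}, seller $i$ loses at most $RE(q_i^{t+1}-q_i^t)$ in round $t$, and these terms sum to at most $RED$. If the elasticity is exactly $E$, then $q_i^{t+1}=b^t$, and the loss is $w_i(e^{q_i^{t+1}}-e^{q_i^t})$. Whenever it is positive, $w_ie^{q_i^{t+1}}$ is an optimal revenue and so is at most $R$. The sum therefore telescopes to at most $R$.
\end{proof}

This is the iteration of~\cite{Topkis,Vives}, read as a regret bound, and it settles the iso-elastic case. When elasticities vary, its steps have to be small enough for the steepest part of the demand curve. That costs a factor $E$, which is large when goods are close substitutes. The next section replaces this factor by $\log^2E$.

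\section{Pricing around an Anchor}

\subsection{Preliminaries}

From now on $\mu>0$, and $K$ is an integer with
\[
K~\ge~\frac{eR}{r}\Bigl(D+\frac1\mu\Bigr).
\]
This condition does not involve $n$, $T$ or $E$. Note that $K\ge3$ and $D\le K/e$.

Fix a seller and a benchmark price $u$. We charge a price $v$ both for its regret and for its distance from $u$:
\[
\Delta(v)=f(u)-f(v)+\frac{|u-v|}{K}.
\]
The next lemma says that the kink pays for the extra charge.

\begin{lemma}
\label{lem:sharp}
If $v$ lies between $u$ and $b$ and $f(v)\ge f(b)/e$, then $\Delta(v)\le0$. Moreover, $\Delta(b)\le-|u-b|/K$.
\end{lemma}

Our rules divide time into blocks. The seller enters a block with an \emph{anchor} $s$, and her next anchor $s'$ is an average of prices posted in the block. We bound the charges of a block in terms of $|u-s|$. By convexity, the distance terms in these charges add up to at least a multiple of $|u-s'|$, and this pays for the next block. Neither the anchors nor the prices have to converge.

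\subsection{Markdowns on a Geometric Grid}

\begin{defn}[Anchored Markdown]
\label{def:markdown}
Let $\alpha=1/(4K)$ and $s_0=h_i$. For $j=0,1,\dots$, \emph{pass} $j$ consists of the rounds $2^j,\dots,2^{j+1}-1$. In pass $j$, seller $i$ acts as follows.
\begin{enumerate}
\item She sets $\beta=2^{-j-1}$, $a_0=0$ and $a_{k+1}=(1+\alpha)a_k+\beta$. Her grid $G$ consists of the projections onto $[\ell_i,h_i]$ of the points $s_j\pm a_k$, $k\ge0$.
\item She starts at $h_i$. After every round in which she does not sell out, she moves to the next lower point of $G$, if there is one. Otherwise she keeps her price.
\item She lets $s_{j+1}$ be the mean of the $2^j$ prices that she posted.
\end{enumerate}
\end{defn}

\begin{lemma}
\label{lem:pass}
Let $\Phi_j=2^j|u-s_j|/(2K)$. Suppose that the prices of the other sellers are nonincreasing during pass $j$. Then
\[
\sum_{t\in\text{pass }j}\bigl(f^t(u)-f^t(q^t)\bigr)~\le~17K(j+1)+\Phi_j-\Phi_{j+1}.
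\]
The sum over any initial segment of the pass is at most $17K(j+1)+\Phi_j$.
\end{lemma}

\begin{proof}
Write $s=s_j$. We have $a_k=\beta((1+\alpha)^k-1)/\alpha$ and $(1+\alpha)^{4K}\ge2$. For $k=4K(j+1)$ this gives $a_k\ge1/(2\alpha)\ge D$. So $G$ contains $\ell$ and $h$ and has at most $8K(j+1)+1$ points. Let $g(v)$ be the largest grid point that is at most $v$. Since $a_{k+1}-a_k=\alpha a_k+\beta$,
\begin{equation}
\label{eq:grid}
v-g(v)\le\alpha|v-s|+\beta\qquad\text{for all }v\in[\ell,h].
\end{equation}

By Proposition~\ref{prop:shape}(a), $b^t$ is nonincreasing during the pass. The seller moves down exactly when $q^t>b^t$, and then by one grid point. By induction, $q^t\ge g(b^t)$ throughout the pass. There are at most $8K(j+1)$ rounds with $q^t>b^t$, and in each of them $\Delta(q^t)\le1+D/K\le2$.

In every other round $q^t=g(b^t)$, and we claim that
\begin{equation}
\label{eq:round}
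\Delta(q^t)\le2\alpha|u-s|+2\beta .
\end{equation}
If $u\le q^t$, then $q^t$ lies between $u$ and $b^t$. Also $b^t-q^t\le\alpha D+\beta\le1$, so $f^t(q^t)\ge f^t(b^t)/e$, and Lemma~\ref{lem:sharp} gives $\Delta(q^t)\le0$. If $u>q^t$, let $v=\min\{u,b^t\}$, so that $g(v)=q^t$. We have $\Delta(v)\le-|u-v|/K$, trivially if $v=u$ and by Lemma~\ref{lem:sharp} if $v=b^t$. By Proposition~\ref{prop:shape}(c) and~\eqref{eq:grid},
\[
\Delta(q^t)\le\Delta(v)+2(v-q^t)\le-\frac{|u-v|}{K}+2\alpha|u-v|+2\alpha|u-s|+2\beta .
\]
Since $2\alpha\le1/K$, this proves~\eqref{eq:round}.

Hence the sum of $\Delta(q^t)$ over any initial segment of the pass is at most
\[
16K(j+1)+2^j\bigl(2\alpha|u-s|+2\beta\bigr)\le17K(j+1)+\Phi_j .
\]
The distance terms in this sum are nonnegative. Over the whole pass they add up to at least $2^j|u-s_{j+1}|/K=\Phi_{j+1}$, by convexity.
\end{proof}

\subsection{Removing the Cost of Restarts}

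The term $17K(j+1)$ is the cost of returning to the highest price. When $E$ is finite, we can avoid it by starting at the anchor. The best price may then lie on either side, so the sellers need both falling and rising passes.

One falling pass followed by one rising pass is not enough. A seller's best price might drop at the very end of the falling pass, leaving her overpriced throughout the rising pass. We therefore start rising passes from many different points of the falling pass. Each drop in price is then charged to only one of them.

Round $E$ up to an integer, and put
\[
L=6EK,\qquad N=L^2,\qquad A=3EN=\frac{L^3}{2K}.
\]

\begin{defn}[Sweep]
\label{def:sweep}
A sweep from the anchors $\vec s$ consists of $L+1$ passes of $N$ rounds each.
\begin{enumerate}
\item (Falling pass) The sellers post $\vec d^0,\dots,\vec d^{N-1}$, where $\vec d^0=\vec s$ and $d_i^{k+1}=\min\{d_i^k,F_i(\vec d^k)\}$.
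\item (Rising passes) For each $k=0,\dots,L-1$ in turn, they post $\vec y^0,\dots,\vec y^{N-1}$, where $\vec y^0=\vec d^k$ and $y_i^{\tau+1}=\max\{y_i^\tau,F_i(\vec y^\tau)\}$.
\item A round with prices $\vec q$ is \emph{calm} for seller $i$ if $|F_i(\vec q)-q_i|\le1/E$. Her new anchor $s_i'$ is the mean of her prices over the calm rounds of the rising passes.
\end{enumerate}
\end{defn}

Each seller can carry this out from her own past prices and demands. The proof of Lemma~\ref{lem:sweep} shows that calm rounds exist. We first bound the regret of one round by the progress that the tatonnement step would make towards $u$.

\begin{lemma}
\label{lem:progress}
Consider a round in which the seller posts $v$, and let $F=F_i(\vec q)$. Let $\pi$ be the length of the intersection of the segment from $v$ to $F$ with the segment from $v$ to $u$. Then $f(u)-f(v)\le2E\pi$. If the round is calm, then $\Delta(v)\le2E\pi$.
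\end{lemma}

\begin{lemma}
\label{lem:sweep}
For every seller and every $u$,
\[
\sum_{t\in\text{sweep}}\bigl(f^t(u)-f^t(q^t)\bigr)~\le~A|u-s|-A|u-s'| .
\]
The sum over any initial segment of the sweep is at most $A|u-s|$.
\end{lemma}

\begin{proof}
Let $\pi_k$ be the length of $[d^{k+1},d^k]\cap[u,\infty)$, so that $\sum_k\pi_k\le(s-u)^+$. Put $\gamma=(u-d^L)^+$ if $d^L<s$, and $\gamma=0$ otherwise. In both cases $(u-d^L)^+\le\gamma+(u-s)^+$.

\emph{The falling pass.} If $d^k<s$, then $b(\vec d^k)\le d^k$. To see this, let $k'<k$ be the last index with $d^{k'+1}<d^{k'}$. Lemma~\ref{lem:step} and Proposition~\ref{prop:shape}(a) give
\[
d^k=F(\vec d^{k'})\ge b(\vec d^{k'})\ge b(\vec d^k).
\]
So in a round with $b(\vec d^k)>d^k$ the seller posts $s$, and her regret is at most $(u-s)^+$ by Proposition~\ref{prop:shape}(b),(c). In any other round $F(\vec d^k)=d^{k+1}$, and Lemma~\ref{lem:progress} applies with $\pi=\pi_k$.

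Suppose that $\gamma>0$. For all $k\ge L$ we then have $b(\vec d^k)\le d^k\le d^L<u$, and so $\pi=0$. At most $ED$ of these rounds are not calm, because each such round lowers the price by more than $1/E$. This leaves at least $N-L-ED\ge2EKL$ calm rounds. By Lemma~\ref{lem:progress}, each has regret at most $-\gamma/K$. Whether or not $\gamma>0$, the regret of the falling pass is thus at most
\begin{equation}
\label{eq:fall}
N(u-s)^++2E(s-u)^+-2EL\gamma .
\end{equation}
For an initial segment of it, the same bound holds without the last term.

\emph{The rising passes.} Consider the pass that starts at $\vec d^k$. The vectors $\vec y^\tau$ are nondecreasing, and hence so are the numbers $F(\vec y^\tau)$. In a round with $F(\vec y^\tau)\ge y^\tau$, the quantity $\pi$ is the length of $[y^\tau,y^{\tau+1}]\cap(-\infty,u]$. These lengths sum to at most
\[
(u-d^k)^+\le(u-d^L)^+\le\gamma+(u-s)^+ .
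\]
In a round with $F(\vec y^\tau)<y^\tau$, the seller has not yet raised her price in this pass. Otherwise we would have $y^\tau=F(\vec y^{\tau'})\le F(\vec y^\tau)$ for some $\tau'<\tau$. Therefore
\begin{equation}
\label{eq:over}
d^{k+1}\le F(\vec d^k)\le F(\vec y^\tau)<y^\tau=d^k ,
\end{equation}
and $\pi\le\pi_k$. Summing Lemma~\ref{lem:progress} over all $L$ rising passes bounds their regret by
\begin{equation}
\label{eq:rise}
2EL\gamma+2EL(u-s)^++2EN(s-u)^+-\frac1K\sum_{t\in C}|u-q^t| ,
\end{equation}
where $C$ is the set of their calm rounds. For an initial segment, the same bound holds without the last term.

\emph{The new anchor.} At most $ED\le L/6$ indices $k$ have $d^k-d^{k+1}>1/E$. For any other $k$, \eqref{eq:over} shows that a round of the $k$th rising pass is calm unless $y^{\tau+1}-y^\tau>1/E$, and this happens at most $ED\le N/6$ times. Hence $|C|\ge(5/6)^2LN\ge L^3/2$. By convexity, the last term of~\eqref{eq:rise} is at most $-A|u-s'|$.

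When we add~\eqref{eq:fall} and~\eqref{eq:rise}, the terms in $\gamma$ cancel. Both $N+2EL$ and $2E+2EN$ are at most $A$, so the first claim follows. The second follows in the same way, since the falling pass is complete before any rising pass begins.
\end{proof}

\subsection{The Regret Bound}

The \emph{combined rule} runs passes $0,\dots,J^*-1$ of Anchored Markdown, where $J^*=\lceil\log_2L^3\rceil$. It then performs sweeps forever. The first sweep starts from the anchor $s_{J^*}$, and each later sweep starts from the anchor produced by the previous one. The sellers use common values of $E$ and $K$, so their passes are aligned. Neither rule uses $T$ or $n$.

\begin{theorem}
\label{thm:main}
Consider a $(\mu,E)$-market with $\mu>0$ and any number of sellers.
\begin{enumerate}[(a)]
\item Let $E\le\infty$. If every seller uses Anchored Markdown, then for all $i$ and $T$,
\[
\Reg_i(T)~\le~18RK\log_2^2(2T).
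\]
\item Let $E<\infty$. If every seller uses the combined rule, then for all $i$ and $T$,
\[
\Reg_i(T)~\le~18RK\log_2^2\bigl(2\min\{T,(6EK)^3\}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and $u$. The first $T$ rounds meet $J\le\log_2(2T)$ passes of Anchored Markdown, and no price rises within a pass. Summing Lemma~\ref{lem:pass} and using $\Phi_0\le1$, we get
\[
\sum_{t=1}^T\bigl(f^t(u)-f^t(q^t)\bigr)\le\Phi_0+17K\sum_{j<J}(j+1)\le18KJ^2 .
\]
Multiplying by $R$ proves (a). Since $J^*\le\log_2(2L^3)$, it also proves (b) for $T<2^{J^*}$.

Now let $T\ge2^{J^*}$. The $J^*$ complete passes contribute at most $18K(J^*)^2-\Phi_{J^*}$. By Lemma~\ref{lem:sweep}, the contributions of the sweeps, including an unfinished last one, telescope to at most
\[
A|u-s_{J^*}|=\frac{L^3}{2K}|u-s_{J^*}|\le\Phi_{J^*}.
\]
The total is at most $18K(J^*)^2$, and $J^*\le\log_2(2\min\{T,L^3\})$.
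\end{proof}

\begin{remark}
The theorem holds against every fixed price. In particular it holds against the price that maximizes cumulative revenue, whereas the benchmark in the main theorem of~\cite{Nakhe} maximizes cumulative log-revenue. Part (a) uses one bit of feedback per round. It also asks little of the other sellers: their prices may be arbitrary, provided that they are raised only in rounds that are powers of two.
\end{remark}

\section{Learning with a Dynamic Benchmark}

\subsection{Markets with Changing Supplies}

Let the demand functions stay fixed, and let the supply of seller $i$ in round $t$ be $w_i^t$. We assume that optimal revenues lie in $[r,R]$ under each of these supplies. A \emph{block} of the combined rule is a pass of Anchored Markdown or a sweep. Throughout a block, each seller compares her observed demand with the supply she had in the first round of that block. The rule is otherwise unchanged.

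\begin{theorem}
\label{thm:dynamic}
Let $\mu>0$ and $E<\infty$, and let every seller use the combined rule. For any prices $u^1,\dots,u^T$ of seller $i$, put $P=\sum_{t\ge2}|u^t-u^{t-1}|$ and $W_i=\sum_{t\ge2}|\ln w_i^t-\ln w_i^{t-1}|$. Her regret against this sequence is at most
\[
18RK\log_2^2(2L^3)+4RL^3\,(EP+W_i),\qquad\text{where } L=6EK .
\]
\end{theorem}

The benchmark in~\cite{Nakhe} is the sequence of equilibrium prices. He shows that under gross substitutes and unit income elasticity it satisfies $P\le W_T$, where $W_T=\sum_jW_j$. If these prices lie in the allowed range, Theorem~\ref{thm:dynamic} gives exact regret $O(1+W_T)$, in place of approximate regret $O((1+W_T)T^{1/4}/\sqrt{\alpha})$. For CES markets, comparable tracking bounds appear in~\cite{Cheung}. Our theorem allows any benchmark sequence and makes no assumption on income elasticity, at the cost of a large polynomial coefficient.

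\subsection{The Best Price of Every Round}

It is natural to ask whether Theorem~\ref{thm:main} extends to best-response regret. It does not, even in static markets: the factor $E$ in Theorem~\ref{thm:warmup} is necessary.

\begin{theorem}
\label{thm:lower}
Let $m\ge16$ and $T\ge m^3$ be integers. Consider any randomized strategy that sets the prices of $m+1$ sellers and observes all their demands. There is a static $(1,4m+2)$-market with $D=2$ and $[r,R]=[1/e,e]$ in which some seller has
\[
\mathbb E\,[\Reg_i^*(T)]\ge m/5000 .
\]
\end{theorem}

In these markets $K$ can be taken to be an absolute constant. So the regret against the best fixed price is $O(\log^2E)$, while the optimal best-response regret is $\Theta(E)$. In particular, no strategy that rapidly brings all sellers to their best prices can account for Theorem~\ref{thm:main}. The construction uses large cross-price elasticities, and we do not claim the lower bound for CES markets.

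\section{Conclusion}

Sellers of gross substitutes need not give up a fraction of their revenue in order to learn quickly. If they move their prices in a common direction on a common schedule, each has regret $O(\log^2\min\{T,E\})$, however many competitors she has and however strongly they affect her demand.

We have not shown that the squared logarithm is optimal. The single-seller problem of~\cite{Kleinberg} suggests that at least a doubly logarithmic dependence is needed. We also do not know whether polylogarithmic regret is possible without the factor $1/\mu$. Markets with complements and noisy demand remain open as well.

\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{The Revenue Curve}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Raising $\vec q_{-i}$ does not lower $z$ at any point, which gives (a). Up to an additive constant, $\ln f(v)=v+\min\{z(v),0\}$. So the difference quotients of $\ln f$ equal $1$ on $[\ell,b]$ and lie between $1-E$ and $-\mu$ on $[b,h]$. Since $\mu\le1$, this gives (b). Since $f\le1$, we have $f(u)-f(v)\le(\ln f(u)-\ln f(v))^+$, and (c) follows.
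\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Definition~\ref{def:market}, $q_i+E^{-1}\ln x_i(\vec q)$ is nondecreasing in every coordinate, and projection preserves this. The inequality $f(b)-f(v)\le\ln(f(b)/f(v))$ holds because $f(v)\le f(b)\le1$. If $v=b$, then $F=v$, and nothing remains to be shown.

Let $v<b$. Then $z(b)\ge0$, so $z(v)\ge b-v>0$. Either $b=h$, or $z(b)=0$ and $z(v)\le E(b-v)$. In both cases $v\le F\le b$. Moreover,
\[
E(F-v)=\min\{z(v),E(h-v)\}\ge b-v=\ln\frac{f(b)}{f(v)} .
\]

Let $v>b$. Then $z(v)<z(b)\le0$. Either $b=\ell$, or $z(b)=0$ and $-z(v)\le E(v-b)$. In both cases $b\le F\le v$. Moreover,
\[
E(v-F)=\min\{-z(v),E(v-\ell)\}\ge z(b)-z(v)=(v-b)+\ln\frac{f(b)}{f(v)} ,
\]
and both terms on the right are nonnegative.
\end{proof}

\section{Regret of a Single Round}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Let $v$ lie between $u$ and $b$. By Proposition~\ref{prop:shape}(b) and the inequality $1-e^{-a}\ge a/(1+a)$ for $a\ge0$,
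\[
f(v)-f(u)~\ge~f(v)\,\frac{\mu|u-v|}{1+\mu D}~\ge~f(v)\,\frac{eR}{r}\cdot\frac{|u-v|}{K}.
\]
Recall that $f(b)\ge r/R$. The right side is at least $|u-v|/K$ if $f(v)\ge f(b)/e$, and at least $2|u-b|/K$ if $v=b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Suppose first that $v$ lies between $u$ and $b$. Then $f(u)\le f(v)$. If the round is calm, Lemma~\ref{lem:step} gives $f(v)\ge f(b)/e$, and so $\Delta(v)\le0$ by Lemma~\ref{lem:sharp}.

Otherwise $u$, $b$ and $F$ lie on the same side of $v$, and $\pi=\min\{|F-v|,|u-v|\}$. Let $v'$ be whichever of $u$ and $b$ is nearer to $v$. Then $\Delta(v')\le0$. By Proposition~\ref{prop:shape} and Lemma~\ref{lem:step},
\[
f(v')-f(v)\le\min\{E|u-v|,\,f(b)-f(v)\}\le E\pi,\qquad
|v'-v|=\min\{|u-v|,|b-v|\}\le E\pi .
\]
Hence $f(u)-f(v)\le\Delta(v)\le\Delta(v')+f(v')-f(v)+|v'-v|/K\le2E\pi$.
\end{proof}

\section{Markets with Changing Supplies}

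\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Divide all revenues by $R$. In each block, replace the supplies and the benchmark price by their values in the first round of the block. This does not change the posted prices. Changing $\ln w_i$ by $\delta$ changes the log-revenue of seller $i$, and hence her normalized revenue, by at most $|\delta|$. Changing the benchmark price by $\delta$ changes its normalized revenue by at most $E|\delta|$. A block has at most $2L^3$ rounds, so the replacement changes her regret by at most $2L^3(EP+2W_i)$.

Each block is now a static market with a fixed benchmark price $u_j$, and Lemma~\ref{lem:pass} or Lemma~\ref{lem:sweep} applies to it. Their bounds telescope as in the proof of Theorem~\ref{thm:main}, except that at each boundary between blocks a term $c|u_j-s|$ has to be replaced by $c|u_{j+1}-s|$. Here $s$ is the current anchor and $c\le2^{J^*}/(2K)\le L^3$. These replacements cost at most $L^3P$ in total. The regret is therefore at most
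\[
18K\log_2^2(2L^3)+L^3P+2L^3(EP+2W_i),
\]
which gives the claim since $E\ge1$.
\end{proof}

\section{Lower Bound on Best-Response Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first allow the demand of a seller to be discontinuous in the prices of the others, and restore continuity at the end. By \emph{loss} we mean best-response regret in a single round, which is nonnegative.

\emph{The market.} All prices lie in $[-1,1]$ and all supplies equal $1$. Split $(-\frac12,\frac12]$ into $m$ \emph{cells} of the form $(a,a+\frac1m]$, and draw cells $I_1,\dots,I_m$ independently and uniformly. For $k\le m$, let $\psi_k$ be the continuous function that equals $1$ below $I_k$, equals $-1$ above $I_k$, and is affine on $I_k$. Let $\psi_{m+1}=0$.

For $\vec q\in\mathbb R^{m+1}$ and $k\le m+1$, define $V_k(\vec q)$ as follows. If $q_j\in I_j$ for all $j<k$, then $V_k=\psi_k(q_k)$. Otherwise take the first $j<k$ with $q_j\notin I_j$, and let $V_k=1$ if $q_j$ is above $I_j$ and $V_k=-1$ if it is below. Set
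\[
x_k(\vec q)=\exp\bigl(2(V_k(\vec q)-q_k)\bigr),\qquad\text{so that}\qquad r_k(\vec q)=\exp\bigl(V_k-|q_k-V_k|\bigr).
\]
The first nonzero entry of a vector in $\{-1,0,1\}^{k-1}$, taken to be $0$ if there is none, is a nondecreasing function of the vector. As $|\psi_k|\le1$, it follows that $V_k$ is nondecreasing in $\vec q_{-k}$. Own-price elasticities lie in $[2,4m+2]$. The best price solves $V_k=q_k$, so the optimal revenue lies in $[1/e,e]$.

\emph{One round.} The \emph{blocker} of a round is the first $k\le m$ with $q_k\notin I_k$, if there is one. In a round with blocker $k$, all demands are determined by the prices, the cells $I_1,\dots,I_{k-1}$, and the side of $I_k$ on which $q_k$ lies.

The blocker's best price $b$ satisfies $\psi_k(b)=b$. So $|b|\le\frac12$, and $b$ lies in the middle half of $I_k$. If $q_k$ is below $I_k$, she loses $e^b-e^{q_k}\ge(b-q_k)/e$. If it is above, she loses at least $e^{-1/2}-e^{-3/2}\ge\frac38$. Since $|q_k-b|\le\frac32$, in both cases her loss is at least
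\begin{equation}
\label{eq:blocker}
\frac{|q_k-b|}{4}~\ge~\frac1{16m}.
\end{equation}
At price $v$, seller $m+1$ loses $e-e^v$ if the blocker is above her cell, and $e^{-1}-e^{-2-v}$ if the blocker is below it. For every $v\in[-1,1]$, one of these two losses is at least $\frac15$.

\emph{Finding one cell.} Let $\mathcal A_k$ be the event that in some round $t\le T$ the sellers $1,\dots,k-1$ are all in their cells. Let $X_k$ be the total loss of seller $k$, and let $Y_k$ be the total loss of seller $m+1$ in rounds with blocker $k$. We claim that for $k\le m$,
\begin{equation}
\label{eq:level}
\mathbb E\Bigl[\frac{X_k}{m}+Y_k\Bigr]~\ge~\frac{\Pr[\mathcal A_k]-2\Pr[\mathcal A_k\setminus\mathcal A_{k+1}]}{512}.
\end{equation}
We prove this conditionally on $I_1,\dots,I_{k-1}$ and the random choices of the strategy. These determine whether $\mathcal A_k$ occurs, and we may assume that it does. Call a round a \emph{probe} if sellers $1,\dots,k-1$ are all in their cells. Until a probe has $q_k\in I_k$, the history depends on $I_k,\dots,I_m$ only through the side of $I_k$ on which $q_k$ lies in each probe.

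We construct sets of cells $S_1\supseteq S_2\supseteq\cdots$, where $S_1$ contains all cells, and stop as soon as a set has fewer than $m/2$ cells. For all $I_k\in S_j$, the first $j-1$ probes will miss $I_k$ on the same sides. Hence the history is the same for all of them up to and including the prices of the $j$th probe.

Let $|S_j|\ge m/2$. If there is no $j$th probe by round $T$, then $\mathcal A_{k+1}$ fails whenever $I_k\in S_j$. This has conditional probability at least $\frac12$, so the right side of~\eqref{eq:level} is at most $0$ and we are done. Otherwise the price $q_k$ of the $j$th probe splits $S_j$ into the cells below it, the cells above it, and at most one cell containing it. Let $S_{j+1}$ be the larger of the first two sets, and let $\nu_j$ be the size of the other.

On the event $I_k\in S_j$, this probe contributes at least $\nu_j/(5m)$ to the conditional expectation of $Y_k$. At most $m/4+2$ cells are at distance less than $\frac18$ from $q_k$, so at least $m/4-2\ge m/8$ cells of $S_j$ are not. By~\eqref{eq:blocker}, the probe contributes at least $\frac18\cdot\frac1{32}$ to the conditional expectation of $X_k$. Its contribution to the left side of~\eqref{eq:level} is thus at least
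\[
\frac{\nu_j+1}{256m}~\ge~\frac{|S_j|-|S_{j+1}|}{256m}.
\]
When the construction stops, these terms add up to at least $1/512$. This proves~\eqref{eq:level}.

\emph{All cells.} Let $\rho$ be the largest expected total loss of any seller. The events $\mathcal A_k$ are decreasing, so summing~\eqref{eq:level} over $k\le m$ gives
\[
2\rho\ge\frac{m\Pr[\mathcal A_{m+1}]-2}{512}.
\]
If $\Pr[\mathcal A_{m+1}]\ge\frac12$, then $\rho\ge m/4096$. Otherwise, with probability at least $\frac12$ every round has a blocker. Then~\eqref{eq:blocker} gives $m\rho\ge T/(32m)$, and so $\rho\ge m/32$. In either case we can fix the cells and a seller whose expected total loss is at least $m/4096$.

\emph{Continuity.} For $\eta>0$, replace $V_k$ by
\[
V_k^\eta(\vec q)=\mathbb E_\xi\,V_k(q_k,\vec q_{-k}-\eta\xi),\qquad\xi\text{ uniform on }[0,1]^m .
\]
This function is continuous. It has the same monotonicity, the same bounds on its slope in $q_k$, and values in $[-1,1]$. So it defines a $(1,4m+2)$-market with optimal revenues in $[1/e,e]$. The cells are open on the left and closed on the right. Hence for each $\vec q$ we have $V_k^\eta(\cdot,\vec q_{-k})=V_k(\cdot,\vec q_{-k})$ for all $k$, once $\eta$ is small enough. For each outcome of the random choices of the strategy, the prices and losses of all $T$ rounds are therefore unchanged for small $\eta$. By bounded convergence, the expected total loss of the chosen seller is at least $m/5000$ for some $\eta>0$.
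\end{proof}

\end{document}
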